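# Attacking a mixture of classifiers for all weights at once: conditional lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The lattice climber attack reaches one maximal vulnerability region of a mixture of $m$ binary linear classifiers, a guarantee that does not involve the weights of the mixture. We study how far such a guarantee can be strengthened. Call a list of attacks *$\alpha$-complete* if, for every choice of weights, one of its members obtains an $\alpha$ fraction of the optimal loss. We consider algorithms that always return such a list, and time them on mixtures with at most $L$ maximal regions.

In the $\ell_\infty$ threat model, for fixed $\alpha$ and $L$, we identify an integer $\tau(L,\alpha)$ that is the exact exponent of $m$ under the Strong Exponential Time Hypothesis, whenever it is at least 2. Restarting the climber from all sets of at most $\tau$ classifiers attains this exponent. It equals $L$ for $\alpha=1$, and grows as $(1+o(1))\ln L/\ln(1/\alpha)$ for $\alpha<1$. In the $\ell_2$ threat model, assuming Gap-ETH, the exponent is $\Theta(\log L)$ for each fixed $\alpha\in(1/2,1)$.

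## 1 Introduction

A mixture of classifiers answers each input with a classifier drawn at random from a fixed collection [3, 4]. Evaluating its robustness requires dedicated attacks, because the attacker must decide which classifiers to fool together [5].

Gnecco Heredia, Negrevergne and Chevaleyre [1, 2] organize the sets of classifiers that can be fooled together into a semi-lattice. For binary linear classifiers, they show that their Lattice Climber Attack (LCA) reaches a maximal element, and that finding the heaviest element is NP-hard. They also point out an analogy with frequent item set mining, and set aside the enumeration of all maximal elements as too slow.

Maximality does not refer to the weights, which a defender can change without retraining anything. However, as soon as there are two maximal regions, any single attack has loss zero for some weights under which the optimal loss is one. A guarantee for all weights therefore needs a list of attacks. One could hope that a good list is easy to compute when the maximal regions are few, especially if a small fraction of the optimal loss is acceptable.

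We show that, under standard complexity hypotheses, this hope fails. Our contributions are as follows, with $L$ a bound on the number of maximal regions and $\alpha$ the required fraction of the optimal loss.

- We define a covering parameter $\tau(L,\alpha)$ and show that restarting LCA from all sets of at most $\tau$ classifiers gives the required list (Theorem 1).
- For binary linear classifiers under $\ell_\infty$ and $\tau\ge2$, we prove that no algorithm improves the exponent $\tau$, assuming the Strong Exponential Time Hypothesis (Theorem 2). For example, securing half of the optimal loss costs $m^{10}$ when $L=1024$. The lower bound holds for every $\ell_p$ norm if attacks must stay in $[0,1]^d$.
- Under $\ell_\infty$ and the Exponential Time Hypothesis, the problem takes quasi-polynomial time in the input size and $L$, and no less, for every fixed $\alpha\in(0,1)$ (Theorem 3).
- Under $\ell_2$ with no box constraint, we determine the exponent up to a constant factor for fixed $\alpha\in(1/2,1)$, assuming Gap-ETH (Theorem 4).

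These bounds concern lists that serve all weights. They make no claim about attacking one known weight vector.

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\Delta^m$ for the probability simplex. For $q\in\Delta^m$ and $I\subseteq[m]$, we set $q(I)=\sum_{i\in I}q_i$.

**Problem setting.** We fix a labeled point $(x,y)$ with $x\in\mathbb R^d$, and a ball $B^\epsilon(x)$ of admissible attacks. A binary linear classifier $h_i$ is described by an affine function $\varphi_i$, and is *fooled* at $z$ when $\varphi_i(z)\ge0$. All data are rational, with bit length at most $b$. Let $F(z)\subseteq[m]$ be the set of classifiers fooled at $z$. For weights $q\in\Delta^m$, the loss of the mixture at $z$ is $q(F(z))$, and
$$\mathrm{OPT}(q)=\max_{z\in B^\epsilon(x)}q(F(z)).$$

**Vulnerability regions.** Following [1], the vulnerability region of $I\subseteq[m]$ is $V(I)=\{z\in B^\epsilon(x): I\subseteq F(z)\}$. We call $I$ *feasible* if $V(I)\neq\emptyset$. The region is *maximal* if $I$ is feasible and no proper superset is.

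An *intersection finder* takes $I$ and returns a point of $V(I)$, or reports that there is none. LCA scans the classifiers once and adds each one to its pool if the enlarged pool is feasible. From any feasible starting pool it ends in a maximal region, since a classifier incompatible with a pool is incompatible with all larger pools.

**Complexity hypotheses.** Consider CNF formulas with $N$ variables and $M$ clauses.

- *ETH* [15]: for some $\kappa>0$, 3-SAT cannot be solved in time $O(2^{\kappa N})$.
- *SETH* [15]: for every $\kappa<1$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{\kappa N})$.
- *Gap-ETH* (see [19]): for some $\kappa,\gamma_0>0$, no $O(2^{\kappa M})$-time algorithm distinguishes satisfiable 3-CNFs from those in which every assignment violates at least $\gamma_0M$ clauses.

Algorithms are deterministic unless stated otherwise.

## 3 Attacking a mixture for all weights

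### 3.1 Complete lists

A non-empty finite list $D\subseteq B^\epsilon(x)$ is **$\alpha$-complete** if
$$\max_{z\in D}\,q(F(z))\ \ge\ \alpha\,\mathrm{OPT}(q)\qquad\text{for every }q\in\Delta^m .$$
Taking $q$ uniform on a maximal feasible set shows that a list is 1-complete exactly when it meets every maximal region. Smaller values of $\alpha$ thus relax enumeration.

An **$\alpha$-lister** is an algorithm that returns an $\alpha$-complete list on every input. As is usual for enumeration, we measure its cost in terms of the number of maximal regions.

### 3.2 The covering exponent

An *$(L,t)$-cover* consists of a set of points $[k]$ and blocks $B_1,\dots,B_L\subseteq[k]$ such that every set of at most $t$ points lies in some block. Blocks may be empty or repeated. The cover is *$\alpha$-light* if some $\nu\in\Delta^k$ satisfies $\nu(B_l)<\alpha$ for all $l$. For $L\ge1$ and $\alpha\in(0,1]$, define
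$$\tau(L,\alpha)=\min\{t:\ \text{no }(L,t)\text{-cover is }\alpha\text{-light}\}.$$
Empty blocks show that $\tau\ge1$. An $(L,t+1)$-cover is also an $(L,t)$-cover, so light covers exist exactly when $t<\tau$.

**Lemma 1 (Values of the exponent).**

1. $\tau(L,\alpha)\le L$, with equality for $\alpha=1$.
2. If $t\ge1$ and $\alpha^tL\le1$, then $\tau(L,\alpha)\le t$.
3. If $Q$ is a prime power, $t\ge1$ and $\frac{Q^t-1}{Q-1}\le L\le Q^t$, then $\tau(L,1/Q)=t$.
4. For fixed $\alpha\in(0,1)$, $\tau(L,\alpha)=(1+o(1))\ln L/\ln(1/\alpha)$ as $L\to\infty$.

All proofs are in Appendix A.

## 4 Restarting LCA

> **Algorithm 1: LCA with restarts of depth $t$**
>
> 1. Set $D=\emptyset$.
> 2. For each $I\subseteq[m]$ with $|I|\le t$:
>    - skip $I$ if $I\subseteq F(z)$ for some $z\in D$;
>    - otherwise, if $I$ is feasible, run LCA from the pool $I$ and add its output to $D$.
> 3. Return $D$.

**Theorem 1 (Restarts give complete lists).** *Fix $\alpha\in(0,1]$ and $L\ge1$, and let $\tau=\tau(L,\alpha)$. There is an $\alpha$-lister that makes $O(m^\tau)$ calls to an intersection finder on mixtures with at most $L$ maximal regions. For binary linear classifiers, its running time on these mixtures is*
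$$m^{\max(\tau,2)}\,\mathrm{poly}(d,b,\log m)\ \text{ under }\ell_\infty,\qquad m^{\tau+O(1)}\,\mathrm{poly}(d,b)\ \text{ under }\ell_2 .$$
*For fixed $\alpha<1$, a single $\alpha$-lister runs in time $m^{O(1+\log L)}\mathrm{poly}(d,b)$ for all $L$, in either norm.*

The reason is that the sets found by Algorithm 1 form an $(L,t)$-cover of any feasible set, including one that the algorithm never visits.

## 5 Lower bounds

### 5.1 The $\ell_\infty$ threat model

We first make the analogy with item sets exact. Think of $\Omega$ as a set of transactions, of $S_i$ as the transactions containing item $i$, and of $M$ as the frequency threshold.

**Lemma 2 (Every database is a linear mixture).** *Let $|\Omega|=d$, let $S_1,\dots,S_m$ be proper subsets of $\Omega$, and let $M\in[d]$. For $z\in[0,1]^\Omega$, define*
$$\varphi_i(z)=\sum_{\omega\in S_i}z_\omega-4d^2\sum_{\omega\notin S_i}z_\omega-M+\tfrac12,\qquad Z(z)=\Big\{\omega: z_\omega>\tfrac1{4d}\Big\}.$$

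1. *If $\varphi_i(z)\ge0$, then $Z(z)\subseteq S_i$ and $|Z(z)|\ge M$.*
2. *A non-empty set $I$ is fooled by some $z\in[0,1]^\Omega$ if and only if $|\bigcap_{i\in I}S_i|\ge M$.*
3. *No classifier is fooled at the origin or at the center of the cube.*

The cube is the $\ell_\infty$ ball of radius $1/2$ around its center. It is also the admissible set for any $\ell_p$ norm when $x=0$, $\epsilon=d$, and attacks are confined to $[0,1]^d$.

A first consequence needs no complexity hypothesis. Call a lister *navigational* if it sees the mixture only through an arbitrary intersection finder and the sets fooled by the points that the finder returns, and if it outputs only such points. The lister of Theorem 1 is navigational.

**Proposition 1 (Navigation alone).** *Fix $\alpha$ and $L$. Every navigational $\alpha$-lister makes $\Omega(m^{\tau(L,\alpha)})$ calls on some arbitrarily large mixtures of binary linear classifiers with at most $L$ maximal regions under $\ell_\infty$.*

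Our main result is that reading the coefficients of the classifiers does not help.

**Theorem 2 (The exponent is exact).** *Assume SETH. Fix $\alpha\in(0,1]$ and $L$ with $\tau=\tau(L,\alpha)\ge2$, and let $\eta>0$. No $\alpha$-lister for binary linear classifiers under $\ell_\infty$ runs in time*
$$m^{\tau-\eta}\,\mathrm{poly}(d,b,\log m)$$
*on mixtures with at most $L$ maximal regions. This holds even if all classifiers are correct at $x$. It also holds for every $\ell_p$ norm when attacks are confined to $[0,1]^d$.*

To see the idea, take $L=7$ and $\alpha=1/2$, so that $\tau=3$. Split an assignment of a formula into three strings $X^1,X^2,X^3$. Create one group of classifiers for each of their seven non-zero combinations modulo 2, with one classifier for each possible value of that combination. There are $m=7\cdot2^{N/3}$ classifiers.

The groups are the points of the Fano plane, and we let all classifiers on a line be fooled together. Classifiers from three non-collinear groups determine the whole assignment, and we let them be fooled together only if it satisfies the formula.

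An unsatisfiable formula gives seven maximal regions. A satisfying assignment adds a region that fools one classifier in each group. With uniform weights on these seven classifiers, the new region has loss $1$, whereas each line has loss $3/7$. A $1/2$-complete list must therefore reveal a satisfying assignment.

Letting the number of strings grow gives the next theorem, which matches the last statement of Theorem 1.

**Theorem 3 (Quasi-polynomial time is necessary).** *Assume ETH and fix $\alpha\in(0,1)$. There is $c>0$ such that no $\alpha$-lister for binary linear classifiers under $\ell_\infty$ runs in time $O(n^{c\log n})$, where $n$ is $m+d+b$ plus the number of maximal regions.*

### 5.2 The $\ell_2$ threat model

Lemma 2 uses the faces of the cube to keep the penalty terms non-negative. A Euclidean ball has no such faces, so it needs a different construction.

**Theorem 4 (Euclidean attacks).** *Assume Gap-ETH and fix $\alpha\in(1/2,1)$. There is $c>0$ such that, for every sufficiently large fixed $L$, no $\alpha$-lister for binary linear classifiers under $\ell_2$ on $\mathbb R^d$ runs in time $m^{c\log L}\,\mathrm{poly}(d,b)$ on mixtures with at most $L$ maximal regions. This holds even if all classifiers are correct at $x$.*

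Here we arrange that any conflict between groups has a dual certificate spread over many groups. Each classifier proposes values for a small fraction of the clauses. Averaging these proposals along the certificate covers the clauses almost evenly. The conflict can then be overcome only if some assignment satisfies almost all clauses.

## 6 Related work

**Attacking a mixture of classifiers.** Optimal attacks for given weights are NP-hard [7, 4, 1], and lower bounds in terms of the dimension are known for the related linear classification problem [24]. These results do not control the number of maximal regions. Dbouk and Shanbhag [6] study the adversarial risk as a function of the weights. Elmecker-Plakolm et al. [25] seek few perturbations that together fool most models of a collection, which does not require any prescribed models to be fooled simultaneously.

**Enumerating maximal sets.** The closest earlier result is due to Boros, Gurvich, Khachiyan and Makino [9]: it is NP-hard to decide whether a list of maximal frequent item sets can be extended. Together with Lemma 2, it already rules out output-polynomial 1-listers under $\ell_\infty$, unless P = NP. Theorems 2 and 3 cover every $\alpha>0$, and Theorem 2 gives the exact exponent for constant $L$. We know of no earlier bounds of either kind for this problem.

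Proposition 1 follows the hidden-set idea of Lawler, Lenstra and Rinnooy Kan [10]. Restarting a greedy search from uncovered sets is the principle of `All_MSS` [8]. Other lower bounds for exact generation concern infeasible subsystems of linear inequalities [11] and hypergraph dualization [12].

**Origin of the tools.** A complete list is an approximate convex Pareto set [13] for $m$ objectives with values in $\{0,1\}$. Covers with few blocks are a classical topic of design theory [14], and the arguments of Lemma 1 are standard. Our reductions use the split-and-list method [16]. Indexing groups by linear encodings of a solution follows Rabin's information dispersal [17] and Lin's reduction for gap clique [18]. Grouping clauses under Gap-ETH appears in [19].

## 7 Conclusion

For binary linear classifiers under $\ell_\infty$, restarting LCA has the best possible exponent among algorithms that guarantee a fraction of the optimal loss for all weights, assuming SETH and $\tau\ge2$. For Euclidean attacks without a box constraint, we obtained the exponent only up to a constant factor, under Gap-ETH and for $1/2<\alpha<1$. The range $\alpha\le1/2$ remains open in that model.

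## References

[1] L. Gnecco Heredia, B. Negrevergne, Y. Chevaleyre. Adversarial attacks for mixtures of classifiers. arXiv:2307.10788, 2023.

[2] L. Gnecco Heredia, B. Negrevergne, Y. Chevaleyre. Lattice Climber Attack: Adversarial attacks for randomized mixtures of classifiers. arXiv:2506.10888, 2025.

[3] R. Pinot, R. Ettedgui, G. Rizk, Y. Chevaleyre, J. Atif. Randomization matters. How to defend against strong adversarial attacks. ICML, 2020.

[4] L. Meunier, M. Scetbon, R. Pinot, J. Atif, Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. ICML, 2021.

[5] H. Dbouk, N. Shanbhag. Adversarial vulnerability of randomized ensembles. ICML, 2022.

[6] H. Dbouk, N. Shanbhag. On the robustness of randomized ensembles to adversarial perturbations. ICML, 2023.

[7] J. Perdomo, Y. Singer. Robust attacks against multiple classifiers. arXiv:1906.02816, 2019.

[8] D. Gunopulos, H. Mannila, S. Saluja. Discovering all most specific sentences by randomized algorithms. ICDT, 1997.

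[9] E. Boros, V. Gurvich, L. Khachiyan, K. Makino. On maximal frequent and minimal infrequent sets in binary matrices. Ann. Math. Artif. Intell., 2003.

[10] E. Lawler, J. Lenstra, A. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. SIAM J. Comput., 1980.

[11] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich. Generating all vertices of a polyhedron is hard. SODA, 2006.

[12] Y. Kobayashi, K. Kurita, K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

[13] I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. SODA, 2008.

[14] W. H. Mills. Covering designs I: coverings by a small number of blocks. Ars Combin., 1979.

[15] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. J. Comput. Syst. Sci., 2001.

[16] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA, 2010.

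[17] M. Rabin. Efficient dispersal of information for security, load balancing, and fault tolerance. J. ACM, 1989.

[18] B. Lin. Constant approximating k-clique is W[1]-hard. STOC, 2021.

[19] P. Chalermsook et al. From Gap-ETH to FPT-inapproximability: Clique, Dominating Set, and more. arXiv:1708.04218, 2017.

[20] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique k-SAT: an isolation lemma for k-CNFs. J. Comput. Syst. Sci., 2008.

[21] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

[22] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[23] M. Kozlov, S. Tarasov, L. Khachiyan. Polynomial solvability of convex quadratic programming. Dokl. Akad. Nauk SSSR, 1979.

[24] A. Munteanu, S. Omlor, J. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

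[25] L. Elmecker-Plakolm, L. Szpruch, A. J. Bose, M. Wicker. Exposing vulnerability monoculture through systemic adversarial robustness. arXiv:2610.27353, 2026.

## Appendix A Proofs

### Lemma 1 (Values of the exponent)

*Proof.* (1) In an $(L,L)$-cover some block contains every point. Otherwise, choosing one point outside each block gives an uncovered set of size at most $L$. Conversely, the complements of the singletons of $[L]$ form a 1-light $(L,L-1)$-cover.

(2) In an $(L,t)$-cover, $t$ independent samples from $\nu$ always lie in a common block. Hence $\sum_l\nu(B_l)^t\ge1$, and some block has mass at least $L^{-1/t}\ge\alpha$.

(3) The upper bound follows from (2). For the lower bound, take the non-zero vectors of $\mathbb F_Q^t$ as points and the $(Q^t-1)/(Q-1)$ linear hyperplanes as blocks. Any $t-1$ vectors lie in a hyperplane, and each block has uniform mass $(Q^{t-1}-1)/(Q^t-1)<1/Q$.

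(4) The upper bound again follows from (2). Fix $\beta\in(0,\alpha)$ and $\theta\in(0,1)$, and let $t=\lfloor(1-\theta)\ln L/\ln(1/\beta)\rfloor$. Take $L$ points, and put each point in each block independently with probability $\beta$.

Some set of $t$ points is uncovered with probability at most $L^te^{-L\beta^t}\le L^te^{-L^\theta}$. By Hoeffding's inequality, some block has at least $\alpha L$ points with probability at most $Le^{-2(\alpha-\beta)^2L}$. Both bounds tend to zero, so $\tau>t$ for large $L$. Let $\beta\to\alpha$ and $\theta\to0$. $\square$

### Theorem 1 (Restarts give complete lists)

*Proof.* Each run of LCA in Algorithm 1 starts from a set not yet covered, so it reaches a new maximal region. Thus $|D|$ is at most the number of maximal regions.

We claim that $D$ is $\alpha$-complete whenever $|D|\le L$ and $t\ge\tau(L,\alpha)$. Fix $q$ with $\mathrm{OPT}(q)>0$ and a feasible set $I^*$ with $q(I^*)=\mathrm{OPT}(q)$. Every subset of $I^*$ of size at most $t$ is feasible, so it lies in $F(z)$ for some $z\in D$. The sets $F(z)\cap I^*$ therefore form an $(L,t)$-cover of $I^*$, which cannot be $\alpha$-light. Taking $\nu$ to be $q$ conditioned on $I^*$ gives $q(F(z))\ge\alpha q(I^*)$ for some $z\in D$.

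The lister runs Algorithm 1 with $t=\tau$. If $|D|>L$, it reruns it with $t=m$, which gives a 1-complete list. With at most $L$ maximal regions the rerun never happens. There are then $O(m^\tau)$ calls on at most $\tau$ classifiers, and at most $Lm$ other calls.

Under $\ell_\infty$, a call on $j$ classifiers is a linear feasibility problem. The ellipsoid method solves it with $\mathrm{poly}(d,b)$ separation steps [22], each of which scans $j+2d$ constraints. This gives the stated time. Under $\ell_2$, a call asks for the point of a polyhedron nearest to $x$, which is rational and computable in polynomial time [23].

For the last statement, we may assume that $\alpha<1$ is rational, by increasing it. Try $t=1,2,\dots$ until $\alpha^t|D|\le1$. The output is $\alpha$-complete by the claim and Lemma 1(2), and the final $t$ is $O(1+\log L)$. $\square$

### Lemma 2 (Every database is a linear mixture)

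*Proof.* (1) If $\varphi_i(z)\ge0$ and $\omega\notin S_i$, then $4d^2z_\omega\le d$, so $\omega\notin Z(z)$. Moreover, $M-\frac12\le\sum_\omega z_\omega\le|Z(z)|+\frac14$, so $|Z(z)|\ge M$.

(2) Necessity follows from (1). Conversely, the indicator vector of $M$ common elements gives $\varphi_i=1/2$ for all $i\in I$.

(3) The value at the origin is $\frac12-M<0$. Since $S_i\ne\Omega$, the value at the center is at most $d/2-2d^2<0$. $\square$

### Proposition 1 (Navigation alone)

*Proof.* Let $\tau=\tau(L,\alpha)$, and fix an $\alpha$-light $(L,\tau-1)$-cover on $[k]$ with distribution $\nu$. Use $m=kn$ classifiers $(g,u)\in[k]\times[n]$, and call $g$ the *group* of $(g,u)$. Apply Lemma 2 with
$$M=1,\qquad\Omega=[L]\cup\{*,\bot\},\qquad S_{g,u}=\{l:g\in B_l\}.$$
This mixture has at most $L$ maximal regions. For $\sigma\in[n]^k$, define a variant by adding $*$ to each $S_{g,\sigma_g}$.

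In all these mixtures, if the groups of a query lie in a block, let the finder return the unit vector of the first such block. That point fools exactly the groups of the block. Any other query meets at least $\tau$ groups. It is infeasible in the original mixture, and feasible in at most $n^{k-\tau}$ variants.

Suppose the lister makes fewer than $n^\tau$ calls on the original mixture. Then some variant $\sigma$ gives the same answers and the same output. In that variant, give $(g,\sigma_g)$ the weight $\nu_g$. The optimal loss is 1 and every output point has loss below $\alpha$, a contradiction. $\square$

### The construction for Theorems 2 and 3

Let $\mathbb F$ be a field of order $Q=2^e$. Suppose we are given blocks $B_1,\dots,B_L\subseteq[k]$, a distribution $\nu\in\Delta^k$, and vectors $c_1,\dots,c_k\in\mathbb F^t$ such that:

- **(A)** $\nu(B_l)<\alpha$ for every $l$;
- **(B)** if $T\subseteq[k]$ lies in no block, then $\{c_g:g\in T\}$ spans $\mathbb F^t$.

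Let $\Phi$ be an $r$-CNF. Add fewer than $et$ variables so that their number $N$ is a multiple of $et$. Add a unit clause for every variable that occurs in no clause. Let $M$ be the resulting number of clauses.

View an assignment as a matrix $X\in\mathbb F^{t\times a}$, where $a=N/(et)$ and each entry holds $e$ bits. A clause $C$ reads a set $J_C$ of at most $r$ columns, and every column is read by some clause.

The classifiers are the pairs $(g,u)\in[k]\times\mathbb F^a$, and $g$ is again called the group. The set $\Omega$ consists of:

- the pairs $(C,\pi)$, where $\pi\in(\mathbb F^t)^{J_C}$ gives values to the columns read by $C$ and satisfies $C$;
- the pairs $(l,j)\in[L]\times[M]$;
- one further element, which belongs to none of the sets below.

Apply Lemma 2 with threshold $M$ to
$$S_{g,u}=\{(C,\pi): c_g^\top\pi_j=u_j\ \text{for all }j\in J_C\}\ \cup\ \{(l,j):g\in B_l\}.$$
The mixture has
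$$m=k\,2^{N/t},\qquad d\le M(Q^{tr}+L)+1,\qquad b=O(\log d).$$
For an assignment $X$, put $H_X=\{(g,c_g^\top X):g\in[k]\}$.

**Lemma 3 (Hidden regions).**

1. *A set of classifiers is feasible if and only if its groups lie in a block, or it is contained in $H_X$ for a satisfying assignment $X$. Hence the number of maximal regions is at most $L$ plus the number of satisfying assignments.*
2. *If $\Phi$ is satisfiable, every $\alpha$-complete list contains a point $z$ with $Z(z)=\{(C,X|_{J_C}):C\in\Phi\}$ for some satisfying assignment $X$.*

*Proof.* If the groups of $I$ lie in $B_l$, the $M$ elements $(l,j)$ are common to all $S_i$ with $i\in I$. If $I\subseteq H_X$ with $X$ satisfying, the $M$ elements $(C,X|_{J_C})$ are common. In both cases $I$ is feasible.

Conversely, suppose that $z$ fools a set $I$ whose groups lie in no block. By Lemma 2(1), $Z(z)$ has at least $M$ elements, each common to all $S_i$ with $i\in I$. None of them can have the form $(l,j)$.

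By (B), for each column $j$ the system
$$c_g^\top\xi=u_j\qquad\text{for all }(g,u)\in I$$
has at most one solution $\xi\in\mathbb F^t$. So $Z(z)$ contains at most one pair $(C,\pi)$ per clause, and hence exactly one. Every column is read by a clause, so every column's system has a solution $X_j$. The resulting matrix $X$ satisfies all clauses, $I\subseteq H_X$, and $Z(z)=\{(C,X|_{J_C}):C\in\Phi\}$. This proves (1).

For (2), take a satisfying assignment $X^*$ and give $(g,c_g^\top X^*)$ the weight $\nu_g$. The optimal loss is 1. By (A), a point whose fooled groups lie in a block has loss below $\alpha$. An $\alpha$-complete list thus contains a point whose fooled groups lie in no block, and the argument above applies to it. $\square$

### Theorem 2 (The exponent is exact)

*Proof.* Let $t=\tau(L,\alpha)$, and fix an $\alpha$-light $(L,t-1)$-cover on $[k]$. This gives (A). Choose $Q=2^e\ge\max(k,2)$ and distinct $\xi_1,\dots,\xi_k\in\mathbb F$, and set $c_g=(1,\xi_g,\dots,\xi_g^{t-1})$. A set lying in no block has at least $t$ points, and any $t$ of these vectors form an invertible Vandermonde matrix. This gives (B). All these objects are constants that depend only on $L$ and $\alpha$.

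For fixed $r$, the mixture built from an $r$-CNF has $m=O(2^{N/t})$ and $d=\mathrm{poly}(N)$. It is built in time $2^{N/t}\mathrm{poly}(N)$.

Suppose a lister with the stated running time exists, where we may assume $\eta\le1$. Run it, and stop it if it exceeds that time bound.

- If it exceeds the bound, the mixture has more than $L$ maximal regions. By Lemma 3(1), $\Phi$ is satisfiable.
- If it halts, compute $Z(z)$ for each output point and test whether it describes a satisfying assignment. By Lemma 3(2), some test succeeds exactly when $\Phi$ is satisfiable.

The tests do not scan the $m$ classifiers, and cost $\mathrm{poly}(N)$ times the output length. Since $t\ge2$ and $\eta\le1$, we solve $r$-SAT in time $2^{(1-\eta/t)N}\mathrm{poly}(N)$ for every $r$. This contradicts SETH. The last two assertions follow from Lemma 2(3) and the two descriptions of the cube given after Lemma 2. $\square$

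**Remark (Promised inputs).** If $\Phi$ has at most one satisfying assignment, the mixture has at most $L+1$ maximal regions. The optimal randomized exponents of $r$-SAT and Unique $r$-SAT have the same limit as $r\to\infty$ [20]. Under SETH for randomized algorithms, the bound of Theorem 2 therefore also applies to algorithms that are required to be correct and fast only on mixtures with at most $L+1$ maximal regions.

### Theorem 3 (Quasi-polynomial time is necessary)

*Proof.* Fix $Q=2^e\ge1/\alpha$. Given a 3-CNF on $N$ variables, let $t=\lceil\sqrt N\rceil$. Take the non-zero vectors of $\mathbb F^t$ as the $c_g$, the linear hyperplanes as blocks, and $\nu$ uniform. Property (A) holds as in Lemma 1(3). Property (B) holds because a set contained in no hyperplane is spanning.

Now $m$, $d$, $b$, $L$ and the construction time are all at most $2^{K\sqrt N}$, for a constant $K=K(\alpha)$. If $\Phi$ is unsatisfiable, then $n\le4\cdot2^{K\sqrt N}$. Stop the lister at its time bound for this value of $n$, and decide as in the proof of Theorem 2. This solves 3-SAT in time $2^{O(cK^2N)+O(\sqrt N)}$, which contradicts ETH for small $c$. $\square$

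### Theorem 4 (Euclidean attacks)

We use Kashin's theorem [21]: for every $\beta\in(0,1)$ there is a constant $A$ such that every $\mathbb R^k$ has a subspace of codimension at most $\beta k$ on which $\|\mu\|_2\le A\|\mu\|_1/\sqrt k$.

**Lemma 4 (Spread conflicts).** *For $\alpha\in(1/2,1)$ there is a constant $A$ such that, for all large $k$, some rational matrix $G$ with $k$ rows and at most $k$ columns satisfies:*

1. *for every $w$, the vector $Gw$ has fewer than $\alpha k$ positive entries;*
2. *if $G^\top\mu=0$, then $\|\mu\|_2\le A\|\mu\|_1/\sqrt k$.*

*Proof.* Choose $\beta\in(0,1)$ with $\beta\ln(\mathrm e/\beta)<2(\alpha-\frac12)^2$, and take Kashin's subspace. Rational subspaces are dense, so after doubling $A$ we may assume it is rational. Let the columns of $G$ be a rational basis of its orthogonal complement. Then (2) holds, and no row of $G$ is zero when $k>A^2$.

The hyperplanes $(Gw)_g=0$ cut the space into at most $\sum_{j\le\beta k}\binom kj\le(\mathrm e/\beta)^{\beta k}$ open cells. Multiply the rows by independent uniform signs, which preserves both (2) and the cells. By Hoeffding's inequality, a given cell has at least $\alpha k$ positive entries with probability at most $\exp(-2(\alpha-\frac12)^2k)$. By the union bound, some choice of signs gives (1) on all open cells. Any $w$ can be perturbed into an open cell without losing a positive entry, so (1) holds everywhere. $\square$

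*Proof of Theorem 4.* Let $k=\lfloor\log_2L\rfloor$ and fix $G$ as in Lemma 4. Call $T\subseteq[k]$ *positive* if some $Gw$ is positive on $T$. Positive sets have fewer than $\alpha k$ elements. Scale $G$ so that each positive $T$ has a $w$ with $\|w\|_2\le1$ and $Gw\ge1$ on $T$. Put
$$\gamma=\gamma_0/2,\qquad s=\big\lfloor\gamma^2k/(49A^2)\big\rfloor,$$
and take $L$ large enough that $s\ge1$.

**The mixture.** Take a sufficiently large Gap-ETH instance, and repeat literals so that each clause has three positions. Repeat clauses, at most doubling their number, so that $M=3(s^kj)^2$ for an integer $j$. In the negative case every assignment violates at least $\gamma M$ clauses. Set $x=0$ and $\epsilon=\sqrt{3M}$, which is an integer.

Label the clauses with the elements of $[s]^k$, using every label equally often. Let $\mathcal C_g$ be the set of the $M/s$ clauses whose label has $g$-th entry 1. For a uniformly random clause $C$, the events $C\in\mathcal C_g$ are independent and have probability $1/s$.

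Index $\mathbb R^{3M}$ by the positions. Let $\Pi$ be the orthogonal projection that averages over the positions of each variable. Assignments correspond to the sign vectors fixed by $\Pi$. For a clause, call a vector of $\{\pm1\}^3$ *allowed* if it makes the literal in at least one position true.

Group $g$ contains a classifier $(g,u)$ for each $u\in\mathbb R^{3M}$ that is allowed on every clause of $\mathcal C_g$ and zero elsewhere. Thus $m=k\,7^{M/s}$. This classifier is fooled at the point $(w,z)$ when
$$\epsilon\,(Gw)_g+s\,\langle\Pi u,z\rangle\ \ge\ (1-\gamma/6)\,\epsilon^2. \tag{1}$$
No classifier is fooled at $x=0$. Every set of classifiers whose groups form a positive set is feasible, with $z=0$.

**Satisfiable case.** Let $z$ be a satisfying assignment, so that $\|z\|_2=\epsilon$, and let $u_g$ be its restriction to $\mathcal C_g$. Then $s\langle\Pi u_g,z\rangle=s\langle u_g,z\rangle=\epsilon^2$, so $(0,z)$ fools every $(g,u_g)$. Uniform weights on these $k$ classifiers show that any $\alpha$-complete list contains a point fooling classifiers from at least $\alpha k$ groups.

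**Negative case.** Suppose that an admissible $(w,z)$ fools classifiers $(g,u_g)$ for all $g$ in a set $T$ that is not positive. Gordan's theorem gives $\mu\in\Delta^k$, supported on $T$, with $G^\top\mu=0$. Put $v=s\sum_g\mu_gu_g$. Averaging (1) with the weights $\mu$ and using $\|z\|_2\le\epsilon$ gives
$$\|\Pi v\|_2\ge(1-\gamma/6)\,\epsilon. \tag{2}$$

On a clause $C$, write $v_C=\lambda_C\bar v_C$, where $\lambda_C=s\sum_{g:\,C\in\mathcal C_g}\mu_g$ and $\bar v_C$ is a convex combination of allowed vectors. If $\lambda_C=0$, choose this combination arbitrarily. By independence, $\lambda_C$ has mean 1 and variance $(s-1)\|\mu\|_2^2$ over a random clause. Lemma 4(2) then gives
$$\|v-\bar v\|_2^2\le3\sum_C(\lambda_C-1)^2\le\epsilon^2\,\frac{sA^2}{k}\le\Big(\frac{\gamma\epsilon}{7}\Big)^2 .$$

Let $\sigma=\mathrm{sign}(\Pi\bar v)$, with zeros sent to $+1$. This is an assignment. On a clause that $\sigma$ violates, every allowed vector has inner product at most 1 with $\sigma_C$. On the other clauses the inner product is at most 3. The entries of $\Pi\bar v$ lie in $[-1,1]$, so
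$$\|\Pi\bar v\|_2^2\le\|\Pi\bar v\|_1=\langle\bar v,\sigma\rangle\le3M-2\gamma M\le(1-\gamma/3)^2\epsilon^2 .$$
Therefore $\|\Pi v\|_2\le(1-\gamma/3+\gamma/7)\,\epsilon$, which contradicts (2).

In the negative case, a set of classifiers is thus feasible exactly when its groups form a positive set. There are at most $2^k\le L$ maximal regions, and every admissible point fools classifiers from fewer than $\alpha k$ groups.

**Running time.** Run the supposed lister up to its time bound. Answer "satisfiable" if it does not halt, or if one of its points fools classifiers from at least $\alpha k$ groups. By the two cases above, this decides the gap problem.

Building the mixture and checking the list take time polynomial in $m$, $M$ and the time bound. The total is
$$2^{O((ck+1)M/s)}\,\mathrm{poly}(M),$$
with an absolute constant in the exponent. For large $k$ we have $k/s\le98A^2/\gamma^2$. Choosing $c$ small in terms of $A$, $\gamma$ and $\kappa$, and then $L$ large, contradicts Gap-ETH. $\square$
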